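# How Much Does Isometry Help? Sharp Generalization Rates for Orthogonal Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonal deep neural networks (OrthDNNs) were proposed on the ground that a locally isometric representation should generalize well. We determine how well. Let the data lie on a compact manifold of dimension $k\ge5$, let $m$ be the sample size, and put $\varepsilon=m^{-1/k}$. Consider orthogonal ReLU networks of depth $L\ge\log^2m$ and arbitrary width that shrink squared distances by at most a fraction $\delta\ge\varepsilon$ at scales up to $\gamma\ge0$. We prove that their worst-case generalization error and their minimax excess risk both have the exact order
$$\varepsilon\,\min\Big\{1,\ \sqrt\delta\,\Big(1+\min\Big\{\frac{\varepsilon}{\gamma},\frac{\sqrt L}{\log m}\Big\}\Big)\Big\}.$$
At depths between $C\log m$ and $\log^2m$, a further factor $\exp(-\Theta(\log^2m/L))$ appears. Thus isometry at the spacing of the sample helps at every depth, while isometry of the Jacobian helps only until $L\delta$ reaches $\log^2m$. The smallest singular values of the weight matrices play no role. We also prove a bound in terms of the contraction between neighboring training points, valid for every 1-Lipschitz representation. The main tool is an inequality that limits how fast ReLU layers can move energy from coarse to fine scales without discarding it.

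## 1 Introduction

Constraining weight matrices to be orthogonal, or nearly so, often improves the test accuracy of deep networks [1, 2]. Bounds based on spectral norms cannot explain this, because they see only how much a network expands distances. Jia, Li, Wen, Liu and Tao [1] proposed that contraction matters too. Their argument has two steps: flat singular value spectra make a ReLU network a local isometry, and local isometry reduces the generalization error. Later work cites this as the statistical reason for orthogonality [3].

Neither step is settled. The first, [1, Lemma 3.4], fails as stated. Let $W$ be the planar rotation by $-\pi/4$ and let $Tx=\mathrm{ReLU}(W\,\mathrm{ReLU}(x))$. On the quadrant $x_1>0>x_2$ we have $Tx=(x_1/\sqrt2,0)$. All weights are orthogonal, yet $T$ is not isometric on the complement of its null space. So the degree of isometry must be treated as a separate property of the learned network. As for the second step, the bound of [1] is never smaller in order than $m^{-1/(k+2)}$. The class of all 1-Lipschitz functions already has the better rate $m^{-1/k}$.

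We answer the underlying question in the parameters of [1]: the defect $\delta$, the radius $\gamma$ on which isometry holds, the depth $L$ and the sample size $m$. For $L\ge\log^2m$, Theorem 3.2 gives the following rates, each with a matching lower bound.

| What is known about the representation | Order of the error |
|---|---|
| orthogonal weights only | $m^{-1/k}$ |
| defect $\delta$ up to a radius $\gamma\ge m^{-1/k}$ | $m^{-1/k}\sqrt\delta$ |
| defect $\delta$ of the Jacobian ($\gamma=0$) | $m^{-1/k}\min\{1,\sqrt{L\delta}/\log m\}$ |

The rows differ because a map can preserve the length of every curve while folding the manifold so finely that each training point gets its own wrinkle. Isometry at the spacing of the sample forbids this. Isometry of the Jacobian does not, but a ReLU layer can only bend the manifold by discarding some length. Reaching the spacing of the sample takes about $\log m$ successive folds, and a fold spread over $K$ layers discards a fraction of order $1/K$. With $K=L/\log m$, the total cost is $\log^2m/L$. We prove that no choice of weights, at any width, is cheaper by more than a constant factor.

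### 1.1 Relations with existing works

#### 1.1.1 Generalization analysis of deep networks

The bounds of [1, 4] use algorithmic robustness [5]. Norm-based bounds such as [6, 7] need a Frobenius-type norm or a bound on the width, and in high dimension this cannot be avoided [8]. The Koopman bounds of [9] favor well-conditioned weights, but assume smooth activations. For unrestricted width and depth, the best previous rate known to us is the Lipschitz rate $m^{-1/k}$ [10, 11]. We know of no earlier result that improves on it through isometry, or that gives a lower bound under an isometry constraint.

#### 1.1.2 Expressive power of nonexpansive networks

Anil, Lucas and Grosse [12] observed that norm-constrained ReLU networks trade nonlinearity against gradient norm, and proposed sorting activations such as MaxMin. Our results quantify this trade. Recent universality theorems [13, 14] show that such networks approximate all 1-Lipschitz maps when width and depth are unrestricted, and [13] covers ReLU. They impose no lower bound on distances. That length-preserving maps can wrinkle goes back to Nash [15].

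#### 1.1.3 Sources of the techniques

The action of $u\mapsto u^+$ on Sobolev spaces of order above one was studied by Bourdaud and Meyer [16] and by Musina and Nazarov [17]. Lemma 3.2 estimates a single-scale version of the cross term in [17]. Identity (2) is the variance identity behind Kirszbraun's theorem [18]. Our lower bound combines four known devices:

- rotation by many small projections, as in the quantum Zeno effect [19];
- repeated folding [20];
- an Ingham-type inequality [21];
- the absolute value of a sign matrix, as in [8, 22].

### 1.2 Contributions

- We prove a data-dependent generalization bound that improves with the isometry of the representation on the training set. It does not involve depth, width or activation (Theorem 3.1).
- We show that Jacobian defect $\delta$ in a ReLU network implies defect $O(\delta+L\delta/\log^2(1/r))$ at scale $r$, up to a curvature term. The constants are absolute (Lemma 3.3).
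- We construct strict OrthDNNs that match the resulting bounds against every learning algorithm (Theorem 3.2). For MaxMin networks, even exact isometry of the Jacobian gives no gain (Corollary 4.1).

## 2 Problem Statement

### 2.1 The learning problem and its generalization error

The instance space $\mathcal X\subset\mathbb R^n$ is a compact connected smooth submanifold without boundary, of dimension $k\ge5$. Its normalized volume is $\mu$. Its unit-speed geodesics have acceleration at most $\kappa$ in $\mathbb R^n$. We write $B(x,r)$ for geodesic balls and $|\cdot|$ for Euclidean norms.

A sample $(x_i,y_i)_{i\le m}$ is drawn i.i.d. from a distribution $P$ whose marginal has a density between $1/\rho$ and $\rho$ with respect to $\mu$. The loss $\ell(t,y)$ is 1-Lipschitz in $t$, with $|\ell(0,y)|\le1$. With $R$ and $R_m$ the expected and empirical risks, put
$$\mathrm{GE}(f)=|R(f)-R_m(f)|,\qquad \varepsilon=m^{-1/k}.$$
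Unless stated otherwise, $c,C>0$ depend only on $\mathcal X$ and $\rho$ and may change from line to line. We assume throughout that $m\ge C$.

For a class $\mathcal F$ define
$$\mathfrak G(\mathcal F)=\sup_{P,\ell}\ \mathbb E\sup_{f\in\mathcal F}\mathrm{GE}(f),\qquad 
\mathfrak M(\mathcal F)=\inf_{\hat f}\sup_P\Big(\mathbb E R(\hat f)-\inf_{f\in\mathcal F}R(f)\Big).$$
In $\mathfrak M$, the loss is $|t-y|$, the labels lie in $[-1,1]$, and $\hat f$ is any learning algorithm, with output not necessarily in $\mathcal F$. Empirical risk minimization gives $\mathfrak M\le2\mathfrak G$.

### 2.2 Isometry at a given scale

A *representation* is a map $T$ from $\mathcal X$ to a Euclidean space of any dimension such that
$$\Delta_T(x,x'):=|x-x'|^2-|Tx-Tx'|^2\ge0\quad\text{for all }x,x'.$$
A *readout* of $T$ is a function $f=\langle v,T\rangle+b$ with $|v|\le1$ and $|\int f\,d\mu|\le1$. In particular $\|f\|_\infty\le C$.

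Let $(z_t)_{t\in\mathbb R}$ be the unit-speed geodesic with $z_0\sim\mu$ and a uniformly random direction. By Liouville's theorem this process is stationary.

**Definition 1 (Isometry defect).** For $0<\gamma\le\infty$, put
$$\delta_T(\gamma)=\sup_{0<r\le\gamma}r^{-2}\,\mathbb E\,\Delta_T(z_0,z_r),\qquad 
\delta_T(0)=1-\mathbb E\Big|\tfrac{d}{dt}Tz_t\Big|^2 .$$

The derivative exists almost everywhere, and dominated convergence gives $\delta_T(0)=\lim_{\gamma\to0}\delta_T(\gamma)$. The number $1-\delta_T(0)$ is the mean squared singular value of the Jacobian on the tangent spaces of $\mathcal X$.

If $|Tx-Tx'|^2\ge(1-\delta)|x-x'|^2$ whenever $|x-x'|\le\gamma$, where $\gamma>0$, then $\delta_T(\gamma)\le\delta$. This uniform condition is a relative form of the $\gamma$-cover $\delta$-isometry of [1]. Our upper bounds need only the average in Definition 1, while the networks in our lower bounds satisfy the uniform condition.

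### 2.3 Notations of deep neural networks

A ReLU network of depth $L$ is a map $T=h_L$, where
$$h_0(x)=x,\qquad u_l=W_lh_{l-1}+b_l,\qquad h_l=u_l^+ .$$
Here $u^\pm=\max(\pm u,0)$ coordinatewise. Widths and biases are arbitrary. We normalize $\|W_l\|_{\rm op}\le1$, so $T$ is a representation. By homogeneity, any ReLU network takes this form after division by $\prod_l\sigma_{\max}(W_l)$. The network is a *strict OrthDNN* if $W_l^\top W_l=I$ for every $l$.

**Definition 2.** $\mathcal F(L,\gamma,\delta)$ is the set of readouts of ReLU networks of depth at most $L$ with $\delta_T(\gamma)\le\delta$. Its subset $\mathcal F_{\rm orth}(L,\gamma,\delta)$ uses strict OrthDNNs only.

## 3 Generalization Bounds of Deep Neural Networks

We first study how the defect propagates from small scales to larger ones. We then show that the defect at scale $\varepsilon$ controls generalization, and combine the two.

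### 3.1 Isometry across scales in deep neural networks

For a Lipschitz map $g$ from $\mathcal X$ to a Euclidean space, define
$$S_g(r)=r^{-2}\,\mathbb E|g(z_r)-g(z_0)|^2,\qquad S_g(0)=\lim_{r\to0}S_g(r),$$
$$a_g(r)=S_g(r)-S_g(2r),\qquad e_g(r)=S_g(0)-S_g(r).$$
We think of $a_g(r)$ as the energy of $g$ at scale $r$, and of $e_g(r)$ as its energy below that scale. All of these quantities add over blocks of coordinates. For a representation, put
$$d_T(r)=1-S_T(r)=\delta_T(0)+e_T(r).$$
Write $g^{[r]}(t)=g(z_{t+r})-2g(z_t)+g(z_{t-r})$.

**Lemma 3.1.** *We have $a_g(r)=\mathbb E|g^{[r]}(0)|^2/(4r^2)$ and $e_g(r)=\sum_{j\ge1}a_g(2^{-j}r)$. Moreover $a_{\rm id}(r)\le\kappa^2r^2/4$. Every representation satisfies $d_T(r)\le d_T(2r)\le4d_T(r)$ and, for $\gamma>0$,*
$$d_T(r)\le4\,\delta_T(\gamma)\max\{1,r/\gamma\}^2+\kappa^2r^2. \tag{1}$$

*Proof.* The first identity is the parallelogram law for two consecutive increments, together with stationarity. The second follows by telescoping. The bound on $a_{\rm id}$ follows from $|z_t''|\le\kappa$.

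Since $g^{[2r]}(0)=g^{[r]}(-r)+2g^{[r]}(0)+g^{[r]}(r)$, we have $0\le a_g(2r)\le4a_g(r)$. This gives $d_T(r)\le d_T(2r)\le4d_T(r)$.

For $r\le\gamma$ we have $d_T(r)\le\delta_T(\gamma)+e_{\rm id}(r)\le\delta_T(\gamma)+\kappa^2r^2$. For $r>\gamma$, write $r=2^js$ with $s\in(\gamma/2,\gamma]$ and use $d_T(r)\le4^jd_T(s)$. ∎

Inequality (1) says nothing as $\gamma\to0$. There we need the structure of ReLU. The next lemma shows that energy can pass below scale $r$ only if the kept part and the discarded part both have energy at that scale.

**Lemma 3.2.** *For every vector-valued Lipschitz map $u$ and every $r>0$, we have $S_u(0)=S_{u^+}(0)+S_{u^-}(0)$ and*
$$0\le e_{u^+}(r)+e_{u^-}(r)-e_u(r)\le16\sqrt{a_{u^+}(r)\,a_{u^-}(r)} .$$

*Proof.* Along a geodesic, each coordinate satisfies $(u_i^\pm)'=\pm u_i'\mathbf 1_{\{\pm u_i>0\}}$ almost everywhere, and $u_i'=0$ almost everywhere on $\{u_i=0\}$. This proves the first claim. Since $u_i^+u_i^-=0$, the middle expression therefore equals
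$$S_u(r)-S_{u^+}(r)-S_{u^-}(r)=\frac2{r^2}\,\mathbb E\big[\langle u^+(z_r),u^-(z_0)\rangle+\langle u^+(z_0),u^-(z_r)\rangle\big]\ge0.$$

Suppose $u_i^+(z_r)u_i^-(z_0)>0$. Then $u_i^+(z_0)=0$ and $u_i^-(z_r)=0$. Both functions are nonnegative, so
$$(u_i^+)^{[r]}(0)\ge u_i^+(z_r),\qquad (u_i^-)^{[r]}(r)\ge u_i^-(z_0).$$
Hence in all cases $\langle u^+(z_r),u^-(z_0)\rangle\le|(u^+)^{[r]}(0)|\,|(u^-)^{[r]}(r)|$. By Cauchy–Schwarz and Lemma 3.1, its expectation is at most $4r^2\sqrt{a_{u^+}(r)a_{u^-}(r)}$. For the other term, replace $u$ by $-u$. ∎

**Definition 3 (Completed network).** For a ReLU network $T$, let $o_l=(I-W_l^\top W_l)^{1/2}h_{l-1}$ and
$$\widehat T=(h_L,\,u_1^-,o_1,\dots,u_L^-,o_L).$$

The map $\widehat T$ appends everything that the layers discard. The map $h_{l-1}\mapsto(u_l,o_l)$ is an isometry, and $u\mapsto(u^+,u^-)$ is nonexpansive. So $\widehat T$ is a representation, and every readout of $T$ is a readout of $\widehat T$. By Lemma 3.2,
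$$S_{\widehat T}(0)=1,\qquad d_{\widehat T}=e_{\widehat T},\qquad \sum_lS_{u_l^-}(0)\le\delta_T(0).$$

**Lemma 3.3.** *There are absolute constants $c,C$ such that every ReLU network of depth at most $L$ satisfies, for $0<r\le1/4$ and $J=\log(1/r)$,*
$$d_{\widehat T}(r)\le C\,\big(\delta_T(0)+\kappa^2r\big)\,\frac L{J^2}\,\exp\Big(-\frac{cJ^2}{L+J}\Big).$$

The proof is in Appendix A. Since $d_T(r)\le\delta_T(0)+d_{\widehat T}(r)$, the lemma turns isometry of the Jacobian into isometry at a positive radius. It assumes nothing about the sizes of the linear regions.

### 3.2 From isometry to uniform convergence

For any point $x$ and any probability measure $p$ on $\mathcal X$, expanding squares gives
$$\Big|Tx-\int T\,dp\Big|^2+\int\Delta_T(x,\cdot)\,dp=\Big|x-\int x'\,dp(x')\Big|^2+\frac12\iint\Delta_T\,dp\,dp. \tag{2}$$
Both terms on the left are nonnegative. So if $T$ is nearly isometric on average around $x$, it cannot have a spike at $x$. This underlies the next two lemmas, which are proved in Appendices B and C.

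**Lemma 3.4.** *Let $\mathcal H(D)$ be the set of readouts of all representations with $d_T(r)\le D$ for every $r\le\varepsilon$. Then*
$$\mathfrak G(\mathcal H(D))\le C\varepsilon\big(\sqrt D+\varepsilon\big).$$

**Definition 4 (Empirical defect).** With both sums taken over the pairs of training points satisfying $|x_i-x_j|\le\gamma$, put
$$\hat\delta_T(\gamma)=1-\frac{\sum|Tx_i-Tx_j|^2}{\sum|x_i-x_j|^2}.$$

**Lemma 3.5.** *Let $0<\nu\le1/2$ and $C(\log(m/\nu)/m)^{1/k}\le\gamma\le c$. With probability at least $1-\nu/2$, every representation satisfies $d_T(r)\le C(\hat\delta_T(\gamma)+\gamma^2)$ for all $r\le\varepsilon$.*

### 3.3 Main results of generalization bound

**Theorem 3.1.** *Let $\nu$ and $\gamma$ be as in Lemma 3.5. With probability at least $1-\nu$, every readout $f$ of every representation $T$ satisfies*
$$\mathrm{GE}(f)\le C\,m^{-1/k}\sqrt{\hat\delta_T(\gamma)+\gamma^2}+C\sqrt{\frac{\log(1/\nu)}m}.$$

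*Proof.* Apply Lemma 3.4 and the bounded differences inequality to $\mathcal H(2^{-j})$, for each of the $O(\log m)$ values $2^{-j}\in[\varepsilon^2,1]$. Take a union bound, and note that $\sqrt{\log\log m/m}\le C\varepsilon^2$ because $k\ge5$. With probability at least $1-\nu/2$, all $T$ and $f$ then satisfy
$$\mathrm{GE}(f)\le C\varepsilon\Big(\sup_{r\le\varepsilon}\sqrt{d_T(r)}+\varepsilon\Big)+C\sqrt{\log(1/\nu)/m}.$$
Now use Lemma 3.5 and $\varepsilon\le\gamma$. ∎

**Theorem 3.2.** *Let $L\ge C\log m$, $0\le\gamma\le\infty$ and $\varepsilon\le\delta\le1$. With the convention $\varepsilon/0=\infty$, put*
$$\Lambda=\min\Big\{1,\ \sqrt\delta\,\Big(1+\min\Big\{\frac\varepsilon\gamma,\frac{\sqrt L}{\log m}\Big\}\Big)\Big\}.$$
*Every class $\mathcal F$ with $\mathcal F_{\rm orth}(L,\gamma,\delta)\subseteq\mathcal F\subseteq\mathcal F(L,\gamma,\delta)$ satisfies*
$$c\,\varepsilon\Lambda\,e^{-C\log^2m/L}\ \le\ \mathfrak M(\mathcal F)\ \le\ 2\,\mathfrak G(\mathcal F)\ \le\ C\,\varepsilon\Lambda\,e^{-c\log^2m/L}.$$
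*In particular, $\mathfrak M(\mathcal F)$ and $\mathfrak G(\mathcal F)$ both have order $\varepsilon\Lambda$ when $L\ge\log^2m$.*

*Proof.* The lower bound is proved in Section 4. For the upper bound we apply Lemma 3.4 three times.

Since $d_T\le1$, we have $\mathfrak G\le C\varepsilon$. If $\gamma>0$, then (1) and $\delta\ge\varepsilon$ give $\mathfrak G\le C\varepsilon\sqrt\delta(1+\varepsilon/\gamma)$.

Finally, apply Lemma 3.4 to the completed networks. We have $\delta_T(0)\le\delta$, and the bound of Lemma 3.3 increases with $r$. Using $\log(1/\varepsilon)=(\log m)/k\le L$, we get
$$\mathfrak G\le C\varepsilon\Big(\frac{\sqrt{L\delta}}{\log m}\,e^{-c\log^2m/L}+\varepsilon\Big).$$
Decrease $c$ so that $e^{-c\log^2m/L}\ge\sqrt\varepsilon$. Then $\varepsilon\le\sqrt\delta\,e^{-c\log^2m/L}$.

If $L\le\log^2m$, this third bound suffices, because $\Lambda\ge\sqrt\delta$. If $L\ge\log^2m$, the exponential factor is of constant order, and we take the least of the three bounds. ∎

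### 3.4 Suggestions for algorithms

Theorem 3.2 gives the same rate for strict OrthDNNs as for all networks with spectral norms at most one. So for wide networks, bounding the small singular values of the weights does not improve the worst-case rate. The useful lower bound is on the distances preserved by the whole network.

Enforcing such a bound through the Jacobian becomes ineffective with depth, since the gain is lost once $L\delta$ reaches $\log^2m$. Theorem 3.1 suggests keeping $\|W_l\|_{\rm op}\le1$ and penalizing $\hat\delta_T(\gamma)$ instead. This quantity needs only forward passes on neighboring training points, and its guarantee holds at every depth.

## 4 Orthogonal Networks That Attain the Bound

An *orthogonal circuit of depth $L$* is a composition of affine isometric embeddings with $L$ maps that each apply ReLU to some of the coordinates. Circuits can be composed and run in parallel. If $G$ is a circuit, so is $x\mapsto\alpha G(x/\alpha)$ for $\alpha>0$.

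On a bounded set, a coordinate can be passed through a ReLU by adding a large bias and removing it afterwards. So on $\mathcal X$, a circuit is a strict OrthDNN of the same depth followed by an affine isometric embedding. That embedding changes neither distances nor the set of readouts. We may therefore work with circuits.

### 4.1 Folding with little loss

Fix an integer $K\ge2$, and put $\theta=\pi/(2K)$ and $\lambda=\cos^K\theta$. Then $\lambda\ge e^{-3/K}$ and $1-\lambda^2\le K\theta^2$.

**Lemma 4.1.** *There is an even 1-Lipschitz function $\varphi$, with $|t|\le\varphi(t)\le\max\{|t|,1\}$, for which the following holds. For each $w>0$ there is a circuit $\Gamma_w:\mathbb R\to\mathbb R^2$ of depth $2K$ whose first coordinate is $\lambda\varphi_w(t)$, where $\varphi_w(t)=w\varphi(t/w)$, and*
$$\Delta_{\Gamma_w}(t,t')\le\frac4K|t-t'|^2+\frac3{w^2}|t-t'|^4.$$
*The last term can be omitted if the interval between $t$ and $t'$ misses $(-w,w)$.*

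The curve $\Gamma_w$ is a polygonal hairpin, and we call $w$ its width. The proof is in Appendix D.

### 4.2 Fitting arbitrary labels

**Lemma 4.2.** *Let $q_1,\dots,q_M\in\mathcal X$ be $\varepsilon$-separated in $\mathbb R^n$. There are an integer $N\le C\log m$ and a number $\beta\in[c\varepsilon,\varepsilon]$ with the following property, where $N$ does not depend on $K$. For every $s\in\{0,1\}^M$ there are a circuit $G_s$ of depth $2K(N+1)$ and a 1-Lipschitz function $g_s$ on $\mathcal X$ such that:*

1. *$g_s(q_i)=\beta s_i$ for all $i$;*
2. *$\lambda^{N+1}g_s=\langle v,G_s\rangle+b$ for some unit vector $v$ and some $b$;*
3. *for all $x,x'\in\mathcal X$,*
$$\Delta_{G_s}(x,x')\le|x-x'|^2\Big(\frac{4(N+1)}K+\frac{C|x-x'|^2}{\varepsilon^2}\Big).$$

The proof is in Appendix E. The circuits have width polynomial in $m$.

### 4.3 Proof of the lower bound in Theorem 3.2

Take a maximal $\varepsilon$-separated set $\{q_i\}\subset\mathcal X$, so that $M\ge cm$. Apply Lemma 4.2 with $K=\lfloor L/(2N+2)\rfloor$, which is at least $2$ because $L\ge C\log m$. For $0<\alpha\le1$, the map
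$$T_s(x)=\big(\sqrt{1-\alpha}\;x,\ \sqrt\alpha\;G_s(x)\big)$$
is a circuit of depth at most $L$. It satisfies
$$\Delta_{T_s}(x,x')=\alpha\,\Delta_{G_s}(x,x')\le\alpha|x-x'|^2\min\Big\{1,\ C_1\Big(\frac{\log^2m}L+\frac{|x-x'|^2}{\varepsilon^2}\Big)\Big\}.$$
Let $\alpha$ be the largest number in $(0,1]$ with
$$\alpha\min\big\{1,\ C_1(\log^2m/L+\gamma^2/\varepsilon^2)\big\}\le\delta.$$
Then $\delta_{T_s}(\gamma)\le\delta$, including when $\gamma=0$, and $\sqrt\alpha\ge c\Lambda$. Put
$$A=\sqrt\alpha\,\lambda^{N+1}\ge c\Lambda e^{-C\log^2m/L},\qquad f_s=Ag_s .$$
Maximality of the set $\{q_i\}$ gives $|f_s|\le2\varepsilon\le1$. Hence $f_s\in\mathcal F_{\rm orth}(L,\gamma,\delta)$.

Let $B_i=B(q_i,c_2\varepsilon)$, with $c_2$ so small that $c_2\varepsilon\le\beta/8$ and $m\mu(B_i)\le1/4$. These balls are disjoint, and their total measure is at least $c$. Define $P_s$ by drawing $x\sim\mu$ and setting $y=A\beta s_i$ if $x\in B_i$. Outside the balls, let $y$ be an independent uniform sign.

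Outside the balls, every prediction has conditional risk at least $1$, and $f_s$ has conditional risk exactly $1$. On $B_i$, the loss of $f_s$ is at most $A\beta/8$.

Now draw $s$ uniformly. With probability at least $3/4$, no training point falls in $B_i$. On that event $s_i$ is independent of the sample, so any algorithm has expected loss at least $A\beta/2$ at each point of $B_i$. Its expected excess risk is therefore at least
$$\sum_i\mu(B_i)\,A\beta\Big(\frac38-\frac18\Big)\ge c\,\varepsilon\Lambda\,e^{-C\log^2m/L}.\qquad∎$$

**Remark.** For $\gamma=\infty$ we have $\alpha=\delta$, and these networks have empirical defect at most $\delta$ on every sample and at every radius. So the term $m^{-1/k}\hat\delta_T^{1/2}$ in Theorem 3.1 cannot be improved.

### 4.4 Norm-preserving activations

**Corollary 4.1.** *Replace ReLU by the absolute value or by MaxMin. Then every strict OrthDNN has $\delta_T(0)=0$. Nevertheless, the readouts of those of depth at most $C\log m$ have $\mathfrak M\asymp\mathfrak G\asymp m^{-1/k}$.*

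*Proof.* Both activations preserve the speed of a Lipschitz curve almost everywhere, so $\delta_T(0)=0$. The upper bound is Lemma 3.4 with $D=1$.

For the lower bound, run Appendix E with each hairpin replaced by the single layer $t\mapsto|t|$, so that $\varphi_w(t)=|t|$ and $\lambda=1$. Properties 1 and 2 hold as before, and Section 4.3 applies with $A=1$. MaxMin realizes the absolute value by sorting the pair $(t,-t)/\sqrt2$. ∎

## 5 Conclusion

The proposal of [1], that contraction matters for generalization, is correct once isometry is measured on the representation rather than on the weights. The gain over the Lipschitz rate is $\sqrt\delta$ at the spacing of the sample. Below that spacing it deteriorates in the way given by Theorem 3.2.

The results have limits. The constants depend on the manifold, and the two constants in the exponents of Theorem 3.2 do not match. We have not determined the rates for $k\le4$, for $\delta<m^{-1/k}$, or for depth below $C\log m$. The lower bounds use wide networks. Nothing here addresses the effect of orthogonality on optimization.

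## Appendix A. Proof of Lemma 3.3

The claimed bound increases with $L$, so assume that the depth is exactly $L$. Put
$$N=\big\lfloor\tfrac12\log_2(1/r)\big\rfloor\ge1,\qquad r_j=2^{N-j}r\quad(j\in\mathbb Z),\qquad \tau=\frac{N}{2^{14}(L+N)}.$$
Thus $r_N=r$ and $r_0\le\sqrt r$.

*A weighted energy.* Define an increasing sequence of weights by
$$\psi_j=3^j\ \ (j\le0),\qquad \psi_{j+1}=(1+\tau)\psi_j+1\ \ (0\le j\le N),\qquad \psi_j=\psi_{N+1}\ \ (j>N).$$
For every $j$ we have $\psi_{j+1}\le3\psi_j$ and $\psi_{j+1}-\psi_j\le1+\tau\psi_j$. Hence
$$0\le\psi_{j+1}^2-\psi_j^2\le4\psi_j(1+\tau\psi_j). \tag{3}$$
Since $e_g(r_j)=\sum_{i>j}a_g(r_i)$, the weighted energy has two expressions:
$$\mathcal E(g):=\sum_{j\in\mathbb Z}\psi_j^2\,a_g(r_j)=\sum_{j\in\mathbb Z}(\psi_{j+1}^2-\psi_j^2)\,e_g(r_j).$$
It is finite because $\sum_ja_g(r_j)\le S_g(0)$. The terms with $j>N$ in the first expression give
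$$\mathcal E(g)\ge\psi_{N+1}^2\,e_g(r). \tag{4}$$
For $j\ge0$ we have $\psi_j\le(j+1)(1+\tau)^j$. So by Lemma 3.1,
$$\mathcal E({\rm id})\le\frac{\kappa^2r_0^2}4\sum_{j\in\mathbb Z}\psi_j^24^{-j}\le C\kappa^2r .$$

*One layer.* Write $\delta_l=S_{u_l^-}(0)$. The linear step gives $\mathcal E(u_l)+\mathcal E(o_l)=\mathcal E(h_{l-1})$.

For the ReLU step, multiply Lemma 3.2 at scale $r_j$ by $\psi_{j+1}^2-\psi_j^2$ and sum over $j$. By (3) and Cauchy–Schwarz,
$$\mathcal E(h_l)+\mathcal E(u_l^-)\le\mathcal E(u_l)+64\sqrt{\mathcal E(h_l)}\,\Big(\sqrt{\delta_l}+\tau\sqrt{\mathcal E(u_l^-)}\Big).$$
By the arithmetic–geometric mean inequality, the last term is at most
$$s\,\mathcal E(h_l)+2^{12}L\delta_l+\tfrac12\mathcal E(u_l^-),\qquad\text{where } s=\frac1{4L}+2^{11}\tau^2\le\frac12 .$$

*Iteration.* Let
$$Z_l=\mathcal E(h_l)+\tfrac12\sum_{i\le l}\big(\mathcal E(u_i^-)+\mathcal E(o_i)\big).$$
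The estimates above give $(1-s)Z_l\le Z_{l-1}+2^{12}L\delta_l$. Since $(1-s)^{-1}\le e^{2s}$ and $\sum_l\delta_l\le\delta_T(0)$, we obtain
$$\mathcal E(\widehat T)\le2Z_L\le Ce^{2^{12}\tau^2L}\big(\kappa^2r+L\delta_T(0)\big)\le CL\,e^{\tau N/4}\big(\kappa^2r+\delta_T(0)\big).$$

Finally,
$$\psi_{N+1}=\sum_{i=0}^{N+1}(1+\tau)^i\ge(N+2)(1+\tau)^{(N+1)/2},$$
so $\psi_{N+1}^2\ge N^2e^{\tau N/2}$. By (4),
$$d_{\widehat T}(r)=e_{\widehat T}(r)\le C\big(\delta_T(0)+\kappa^2r\big)\frac L{N^2}\,e^{-\tau N/4}.$$
This is the claim, because $N$ and $J$ are comparable up to absolute constants. ∎

## Appendix B. Proof of Lemma 3.4

Let $\sigma_i$ be independent uniform signs. Symmetrization and the contraction principle [23, Theorem 4.12] give
$$\mathbb E\sup_f\mathrm{GE}(f)\le\frac2{\sqrt m}+4\,\mathbb E\sup_f\Big|\frac1m\sum_i\sigma_if(x_i)\Big|.$$
Note that $m^{-1/2}\le\varepsilon^2$. By Lemma 3.1, the hypothesis gives
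$$d_T(r)\le4D\max\{1,r/\varepsilon\}^2\quad\text{for all }r>0.$$

Fix $r_*>0$ such that every exponential map of $\mathcal X$ is a 2-bi-Lipschitz diffeomorphism on the ball of radius $4r_*$. For $r\le r_*$, let $A_rf(x)$ be the mean of $f(\exp_x\xi)$ over the tangent ball $|\xi|\le r$. This is an average against a probability density that is supported in $B(x,r)$ and bounded by $Cr^{-k}$.

Let $r_j=2^j\varepsilon$, and let $N$ be the largest index with $r_N\le r_*$. With $\Pi_j=A_{r_0}\cdots A_{r_j}$, we have
$$f=(f-A_\varepsilon f)+\sum_{j=0}^{N-1}\Pi_j\big(f-A_{r_{j+1}}f\big)+\Pi_Nf. \tag{5}$$

*Scales above $\varepsilon$.* Pair $\xi$ with $-\xi$ and apply Jensen's inequality. Since $a_T(t)\le d_T(2t)$, for $r\ge\varepsilon$ we get
$$\|f-A_rf\|_{L^2(\mu)}^2\le\sup_{t\le r}t^2a_T(t)\le16Dr^4/\varepsilon^2 .$$
The kernel $K_j(x,\cdot)$ of $\Pi_j$ is a mixture of kernels of $A_{r_j}$. Its squared $L^2$ norm is thus at most $Cr_j^{-k}$. Therefore
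$$\mathbb E\sup_{\|g\|_2\le1}\Big|\frac1m\sum_i\sigma_i\,\Pi_jg(x_i)\Big|=\mathbb E\Big\|\frac1m\sum_i\sigma_iK_j(x_i,\cdot)\Big\|_2\le\frac C{\sqrt{mr_j^k}}=C2^{-jk/2}.$$
The sum in (5) contributes at most $C\varepsilon\sqrt D\sum_j2^{j(2-k/2)}$, which is at most $C\varepsilon\sqrt D$ because $k\ge5$. The last term of (5) contributes at most $Cm^{-1/2}$, since $\|f\|_2\le C$ and $r_N\ge r_*/2$.

*Scales below $\varepsilon$.* Define
$$V(z)=\varepsilon^{-2k}\iint_{B(z,2\varepsilon)^2}\Delta_T\,d\mu\,d\mu .$$
By Fubini's theorem and polar coordinates,
$$\int V\,d\mu\le C\sup_{t\le4\varepsilon}\mathbb E\,\Delta_T(z_0,z_t)\le C\sup_{t\le4\varepsilon}t^2d_T(t)\le C\varepsilon^2D.$$

Apply (2) with the averaging measure of $A_\varepsilon$ at $x$. Its barycenter lies within $\kappa\varepsilon^2$ of $x$. Since $\Delta_T\ge0$, for every $z\in B(x,\varepsilon)$ we get
$$|f(x)-A_\varepsilon f(x)|\le C\varepsilon^2+C\sqrt{V(z)} .$$
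Average this over $z\in B(x_i,\varepsilon)$ and then over $i$. Let $n(z)$ be the number of training points in $B(z,\varepsilon)$. Using $m\varepsilon^k=1$, we obtain
$$\frac1m\sum_i|f-A_\varepsilon f|(x_i)\le C\varepsilon^2+C\int n(z)\sqrt{V(z)}\,d\mu(z)\le C\varepsilon^2+C\varepsilon\sqrt D\,\|n(\cdot)\|_{L^2(\mu)} .$$
The right side does not depend on $f$. Each $n(z)$ is binomial with mean at most $C$, so $\mathbb E\|n(\cdot)\|_2\le C$. ∎

## Appendix C. Proof of Lemma 3.5

Let $a\in(0,1/4)$ be a small constant depending on $k$, fixed below. We may assume $\varepsilon\le a\gamma$ and $\gamma\le r_*$.

By Chernoff's inequality and a union bound over an $(a\gamma/2)$-net, the following hold with probability at least $1-\nu/2$:

- every geodesic ball of radius $a\gamma$ contains at least $cm\gamma^k$ training points;
- every Euclidean ball of radius $\gamma$ centered on $\mathcal X$ contains at most $Cm\gamma^k$ training points.

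This event does not involve $T$, and the rest of the proof is deterministic.

*Measures with a prescribed barycenter.* Fix $z\in\mathcal X$. Call the mean of $\exp_z^{-1}$ under a probability measure its *tangent barycenter*. If a measure on $B(z,\gamma)$ has tangent barycenter $\xi$, then its barycenter in $\mathbb R^n$ lies within $C\gamma^2$ of $\exp_z\xi$.

Let $v_0,\dots,v_k$ be the vertices of a regular simplex in the tangent space, with center $0$ and circumradius $\gamma/4$. Let $\pi_j$ be uniform on the training points in $B(\exp_zv_j,a\gamma)$, and let $\pi$ be the average of the $\pi_j$. The tangent barycenter of $\pi_j$ lies within $2a\gamma$ of $v_j$.

If $a$ is small, every $\xi$ with $|\xi|\le2a\gamma$ is a convex combination of these barycenters with coefficients at least $1/(2k+2)$. Hence there is a probability measure $p_\xi$ with tangent barycenter $\xi$ and
$$\pi/2\le p_\xi\le(k+1)\pi .$$

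*Two applications of (2).* Put $H(z)=\gamma^4+\iint\Delta_T\,d\pi\,d\pi$. Taking $x=z$ and $p=p_0$ gives
$$\int\Delta_T(z,\cdot)\,d\pi\le CH(z).$$
Next let $|\xi|\le a\gamma$. Take $x=\exp_z\xi$, and let $p$ be the average of $p_{2\xi}$ and the point mass at $z$. This measure has tangent barycenter $\xi$. By the previous display, the right side of (2) is at most $CH(z)$. The left side is at least $\Delta_T(x,z)/2$. Thus
$$\Delta_T(z,\exp_z\xi)\le CH(z)\qquad\text{for }|\xi|\le a\gamma.$$

*Averaging.* The measure $\pi$ is supported in $B(z,\gamma/2)$ and gives each training point mass at most $C/(m\gamma^k)$. Therefore
$$\int H\,d\mu\le\gamma^4+\frac C{m^2\gamma^k}\sum_{|x_i-x_j|\le\gamma}\Delta_T(x_i,x_j)\le\gamma^4+C\gamma^2\hat\delta_T(\gamma),$$
because the sum has at most $Cm^2\gamma^k$ terms.

Since $d_T(r)=e_{\rm id}(r)+r^{-2}\mathbb E\Delta_T(z_0,z_r)$, we get $d_T(r)\le C(\hat\delta_T(\gamma)+\gamma^2)$ for $r\in[a\gamma/2,a\gamma]$. The inequality $d_T(r/2)\le d_T(r)$ extends this to all smaller $r$. ∎

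## Appendix D. Proof of Lemma 4.1

By scaling, take $w=1$. Start from the line $t\mapsto(0,t)$. Say that a velocity has angle $\phi$ if it points along $(\sin\phi,\cos\phi)$. We perform $K$ stages of two layers each.

Before stage $i$, all velocities have angles in $[-(i-1)\theta,(i-1)\theta]$, and the angle is $(i-1)\theta$ for $t>i/K$. Consider the coordinate along the unit vector $(\cos i\theta,-\sin i\theta)$, translated to vanish at $t=i/K$. Where the angle is $\phi$, its derivative has the sign of $\sin(\phi-i\theta)$. This is nonpositive for all $|\phi|\le i\theta$. So the coordinate is nonnegative for $t\le i/K$ and nonpositive for $t\ge i/K$.

Applying ReLU to this coordinate fixes the part $t\le i/K$. It turns the remaining ray through the angle $\theta$ and multiplies its speed by $\cos\theta$. All angles still lie in $[-i\theta,i\theta]$, so the second layer can perform the mirror operation at $t=-i/K$.

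After $K$ stages, the velocity at almost every $t$ is
$$\cos^i\theta\;\big(\operatorname{sign}(t)\sin i\theta,\ \cos i\theta\big),\qquad i=\min\{K,\lfloor K|t|\rfloor\}.$$
Its first component has modulus $\cos^i\theta\,\cos((K-i)\theta)\le\lambda$, with equality for $|t|>1$. Translate the curve so that its first coordinate equals $\lambda$ at $t=1$, and call that coordinate $\lambda\varphi$. Then $\varphi$ is even, 1-Lipschitz, nondecreasing on $[0,\infty)$, and equal to $|t|$ for $|t|\ge1$. The stated bounds on $\varphi$ follow.

All speeds lie in $[\lambda,1]$. Between $t$ and $t'$, the angle varies by at most $\frac\pi2|t-t'|+\theta$, and it is constant if the interval misses $(-1,1)$. So any two velocities $v,v'$ on the interval satisfy
$$1-\langle v,v'\rangle\le(1-\lambda^2)+\theta^2+\frac{\pi^2}4|t-t'|^2\le\frac4K+3|t-t'|^2,$$
without the last term when the angle is constant. Integrating over both parameters proves the lemma. ∎

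## Appendix E. Proof of Lemma 4.2

Affine isometric embeddings preserve distances. So for a circuit built from hairpins, $\Delta$ is the sum of the losses of squared distance in the individual hairpins.

### E.1 One wave

Let $p>0$, $w=p/20$ and $t\in[p,(2^N-1)p]$. Define
$$t_0=t,\qquad t_j=\varphi_w\big(t_{j-1}-2^{N-j}p\big)\quad(1\le j\le N).$$
With $|\cdot|$ in place of $\varphi_w$, the number $t_j$ would be the distance from $t$ to the odd multiples of $2^{N-j}p$. Call those points the *creases* of step $j$. Each multiple of $p$ in $(0,2^Np)$ is a crease of exactly one step.

Let $ip$ be a multiple of $p$ nearest to $t$, and let $j$ be its step. The earlier steps have arguments outside $(-w,w)$, so they act as absolute values. Step $j$ outputs $\varphi_w(t-ip)$, which is what exact folding would output at the point $\tilde t=ip+\varphi_w(t-ip)$. This point is still at distance more than $w$ from all other creases, so the later steps also act as absolute values. Hence
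$$t_N=\chi_p(t):=\operatorname{dist}\big(\tilde t,\ p+2p\mathbb Z\big).$$
This formula defines a $2p$-periodic, 1-Lipschitz function on $\mathbb R$. It lies within $w$ of the triangle wave $\operatorname{dist}(t,p+2p\mathbb Z)$. So its first Fourier coefficient has modulus at least $2p/\pi^2-w\ge p/7$.

Realize step $j$ by a hairpin of width $\lambda^{j-1}w$, carrying its second output along unchanged. This gives a circuit of depth $2KN$, one coordinate of which is $\lambda^N\chi_p(t)$. For two inputs $t,t'$, its total loss is at most
$$\frac{4N}K|t-t'|^2+\frac3{w^2}|t-t'|^4. \tag{6}$$

To see this, note that the inputs to step $j$ differ by at most $\lambda^{j-1}|t-t'|$. By continuity, the quartic term of Lemma 4.1 is needed at step $j$ only if $[t,t']$ comes within $w$ of a crease of that step. When $|t-t'|\le p/2$, this happens for at most one step. When $|t-t'|>p/2$, the bound (6) exceeds the trivial bound $|t-t'|^2$.

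### E.2 Many waves

Let $\zeta\in\mathbb R^n$ have a smooth radial density supported in $\{1\le|\zeta|\le2\}$. Its characteristic function $F$ decays faster than any power. Since the $q_i$ are $\varepsilon$-separated, there is a constant $C_0\ge1$, depending only on $n$, such that
$$\sum_{j\ne i}\big|F\big(C_0(q_i-q_j)/\varepsilon\big)\big|\le\tfrac12\quad\text{for every }i.$$
So $\omega=C_0\zeta/\varepsilon$ satisfies, for all $b\in\mathbb R^M$,
$$\mathbb E\Big|\sum_ib_i\,e^{\mathrm i\langle\omega,q_i\rangle}\Big|^2\ge\tfrac12|b|^2 .$$

Let $p=\pi/|\omega|$, let $\vartheta$ be uniform on $[0,2p]$, and put
$$\chi(x)=\chi_p\big(\langle\omega/|\omega|,x\rangle+\vartheta+2^{N-1}p\big).$$
Since $p\ge\pi\varepsilon/(2C_0)$, we can choose $N\le C\log m$ so that the argument lies in $[p,(2^N-1)p]$ for all $x\in\mathcal X$ and all $\omega,\vartheta$. Bessel's inequality in $\vartheta$ gives
$$\mathbb E\Big|\sum_ib_i\chi(q_i)\Big|^2\ge\frac12\Big(\frac{\pi\varepsilon}{14C_0}\Big)^2|b|^2\ge\eta^2|b|^2,\qquad \eta:=\frac\varepsilon{7C_0}.$$

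By Carathéodory's theorem, the matrix $\mathbb E[\chi(q_i)\chi(q_j)]$ is a convex combination of at most $M^2+1$ of its realizations. Let the weights be $\alpha_a>0$ and the waves $\chi_a$. Then $\Phi=(\sqrt{\alpha_a}\,\chi_a)_a$ is 1-Lipschitz, and
$$\Big|\sum_ib_i\Phi(q_i)\Big|\ge\eta|b|\quad\text{for all }b. \tag{7}$$

Embed $x\mapsto(\sqrt{\alpha_a}\,x)_a$. In block $a$, run the circuit of E.1, scaled by $\sqrt{\alpha_a}$, along the direction of its frequency. This is a circuit of depth $2KN$ whose output contains $\lambda^N\Phi(x)$. By (6), its loss is at most
$$\frac{4N}K|x-x'|^2+\frac C{\varepsilon^2}|x-x'|^4 .$$

### E.3 Reading the labels

By (7), there is a linear map $B$ with $\|B\|_{\rm op}\le1$ and $B\Phi(q_i)=\eta s_i\mathbf e_i$, where $\mathbf e_i$ is the standard basis of $\mathbb R^M$.

Take a family of $Q$ sign vectors $\sigma\in\{\pm1\}^M$ whose coordinates are unbiased and four-wise independent. All $2^M$ sign vectors will do, and $Q=O(M^2)$ is possible [24]. The map $(Ub)_\sigma=Q^{-1/2}\langle\sigma,b\rangle$ is an isometry, and
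$$\sum_\sigma(Ub)_\sigma^4\le3|b|^4/Q .$$

Put $w=\eta/(2\sqrt Q)$ and
$$g_s(x)=Q^{-1/2}\sum_\sigma\varphi_w\big((UB\Phi(x))_\sigma\big)-\frac{\eta\,\varphi(0)}2 .$$
This function is 1-Lipschitz. At $q_i$, every argument of $\varphi_w$ equals $\pm2ws_i$. So $g_s(q_i)=\beta s_i$ with $\beta=\eta(1-\varphi(0)/2)\in[\eta/2,\eta]$, which is property 1.

To complete $G_s$, apply the isometric embedding $\big(UB,\ (I-B^\top B)^{1/2}\big)$ to the coordinates $\lambda^N\Phi$. Then apply a hairpin of width $\lambda^Nw$ to each of the first $Q$ outputs. The sum of their first coordinates, divided by $\sqrt Q$, equals $\lambda^{N+1}g_s$ plus a constant. This is property 2.

By Lemma 4.1 and the fourth-moment bound, these hairpins together lose at most
$$\frac4K|x-x'|^2+\frac{36}{\eta^2}|x-x'|^4 .$$
Adding the loss from E.2 gives property 3. ∎
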